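\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint,enumerate}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Existence and Order of the Second Shape Derivative at the True Interface of a Fractional Nonlocal Model}}
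\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\small
\noindent\textbf{Abstract.}
We study the identification of a smooth interface from exact data in a two-phase nonlocal diffusion model with a truncated fractional kernel and piecewise constant coefficients. At its minimum, the $L^2$ tracking functional is governed by an exponent $\alpha\in(0,1]$, which is given by an explicit transcendental equation. If $\alpha>1/2$, the second shape derivative exists for every piecewise Lipschitz source. If $\alpha\le 1/2$, which amounts to explicit inequalities between the coefficients, it fails to exist for generic sources. The functional then grows like $t^{1+2\alpha}$ under a displacement $t$, with an extra logarithm at $\alpha=1/2$. If $1/2<\alpha<1$, the coefficient matrix is positive definite and the singular coefficient of the state has no zero, then the shape Hessian is equivalent to the squared $H^{1/2-\alpha}$ norm of the normal velocity. The last condition holds for a nonempty open set of sources. The proofs rest on a regularity theorem for the state across the interface.\\
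\textbf{Keywords.} shape Hessian, interface identification, fractional transmission problem, optimal regularity.
\normalsize

\section{Introduction}
Nonlocal diffusion models let points at a finite distance interact through a kernel. They are used in peridynamics \cite{Si} and for anomalous diffusion \cite{DGLZ}. In a medium with two phases, the kernel needs a coefficient $\sigma_{11}$ or $\sigma_{22}$ within each phase and a coefficient $\sigma_{12}$ across the interface. The last one has no counterpart in the classical transmission problem.

Shape optimization was applied to the recovery of such an interface in \cite{SVS}. Schuster and Schulz \cite{SS} then computed the second shape derivative of the tracking functional and used it in a Newton-like method. Their derivation assumes data in $H^2$. Exact data, including those in their experiments, are the state of a true interface $\Gamma$ and need not be that regular. Since the Hessian at $\Gamma$ determines both the local model of a second order method and the degree of ill-posedness, one wants to know whether it exists and in which norm it is coercive.

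We treat these questions for truncated kernels of order $2s$, $0<s<1$, with positive constants $\sigma_{ij}$, smooth interfaces and piecewise Lipschitz sources. The answers depend on an explicit exponent $\alpha=\alpha(s,\sigma_{ij})\in(0,1]$. Existence is decided for all parameters in Theorem \ref{thm:exist}: the second shape derivative exists if $\alpha>1/2$, and fails to exist for generic sources if $\alpha\le1/2$. For $s=1/2$, the second case is
\[
\sigma_{11}>\sigma_{12}\quad\text{and}\quad(\sigma_{11}-\sigma_{12})(\sigma_{22}-\sigma_{12})\ge\tfrac{\pi^2}{4}\sigma_{12}^2 .
\]
If $1/2<\alpha<1$, $\sigma_{12}^2<\sigma_{11}\sigma_{22}$ and the singular coefficient of the state has no zero, Theorem \ref{thm:order} gives
\[
D^2J(\Gamma)[\Vb,\Vb]\asymp\|\Vb\cdot n\|_{H^{1/2-\alpha}(\Gamma)}^2 .
\]
So the order $1-2\alpha$ of the Hessian is not fixed by the order of the state equation. Already for $s=1/2$ it takes every value in $(-1,0)$ as the material constants vary.

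Shape Hessians of local inverse transmission problems are analyzed in \cite{ADK}. Goldman, Novaga and Ruffini \cite{GNR} computed the second variation of the one-phase fractional torsion energy for $s=1/2$ and found the same coercivity norm at the ball as in the local case. For two fractional phases, the theory of measurable kernels gives H\"older continuity with an unspecified exponent \cite{Ka}. Well-posedness and discretization are studied in \cite{DG,Da}. The closest regularity results are due to Kriventsov \cite{Kr}, who found a coefficient-dependent exponent between a local and a nonlocal phase, and to Dipierro, Ros-Oton, Valdinoci and Weidner \cite{DRVW}, who settled the nonlocal Neumann problem. That problem is the degenerate case $\sigma_{11}=\sigma_{12}$, $\sigma_{22}=0$. From \cite{DRVW} we take the idea of classifying one-dimensional solutions by a matrix Mellin symbol, with test functions of mean zero to admit growth beyond $2s$. The blow-up scheme is that of \cite{RS}. We are not aware of earlier results on the optimal exponent for two fractional phases, or on the Hessian at the true interface of a nonlocal model.

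Section \ref{sec:frame} fixes the model and Section \ref{sec:id} the identification problem. The exponent $\alpha$ and the regularity theorem are presented in Section \ref{sec:reg}. Section \ref{sec:exist} settles the existence of the second shape derivative, and Section \ref{sec:order} determines its order under the assumptions above. The proofs for Section \ref{sec:reg} are collected in the appendix.

\section{Nonlocal Model and Notation}\label{sec:frame}
Let $\Omega\subset\R^d$, $d\ge2$, be bounded and open, and let $s\in(0,1)$ and $\delta>0$. An \emph{interface} is the boundary $\Gamma$ of a nonempty open set $\Omega_1\Subset\Omega$ of class $C^\infty$. We put $\Omega_2=\Omega\setminus\overline{\Omega}_1$ and $\Omega_3=\R^d\setminus\Omega$. Given constants $\sigma_{ij}=\sigma_{ji}>0$, let $\sigma_\Gamma=\sigma_{ij}$ on $\Omega_i\times\Omega_j$ and
\[
K(h)=|h|^{-d-2s},\qquad K^\delta=K\chi_{B_\delta},\qquad \gamma_\Gamma(x,y)=\sigma_\Gamma(x,y)K^\delta(x-y).
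\]
Functions of $h$ are identified with kernels through $h=x-y$. With $w^\sharp(x,y)=w(x)-w(y)$ we write
\[
E[k](w,p)=\frac12\iint\sigma_\Gamma\,w^\sharp p^\sharp\,k\,dy\,dx,\qquad |D^sw|^2(x)=\int|w^\sharp|^2K\,dy,\qquad [w]^2=\int|D^sw|^2dx .
\]
The form $A_\Gamma=E[K^\delta]$ is coercive on $\Hc=\{w\in H^s(\R^d):w=0\text{ on }\Omega_3\}$, uniformly in $\Gamma$ (see \cite{DGLZ}). For $\eta\in C_c^\infty(\Omega\setminus\Gamma)$ we have $A_\Gamma(w,\eta)=\int wL\eta$, where $L\eta(x)=\mathrm{p.v.}\int\gamma_\Gamma\eta^\sharp\,dy$.

\begin{definition}
A source is a pair $f=(f_1,f_2)\in\mathcal F=W^{1,\infty}(\R^d)^2$. The state $u(\Gamma)\in\Hc$ is the solution of
\[
A_\Gamma(u,p)=\int_{\Omega_1}f_1p+\int_{\Omega_2}f_2p\qquad\text{for all }p\in\Hc .
\]
\end{definition}
Testing with $(\pm u-k)_+$ and applying Stampacchia's iteration gives $\|u\|_\infty\le C\|f\|_\infty$.

We split $K^\delta=K_1+K_2$, where $K_1$ is $K$ times a radial function in $C_c^\infty(B_\delta)$ that equals one near the origin. Then $K_2$ is bounded, has compact support, and $\nabla K_2$ is a finite measure. Convolution with such a kernel maps $L^\infty$ to $W^{1,\infty}$, and $L^2$ to $H^1\cap C^{1/2}$.

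Let $\rho$ be the signed distance to $\Gamma$, negative in $\Omega_1$, and let $n=\nabla\rho$. We write $\bar x$ for the nearest point of $\Gamma$ and $U_h=\{|\rho|<h\}$. Hardy's inequality \cite[Section 1.4.4]{Gr} yields
\begin{equation}\label{eq:hardy}
\|p\|_{L^2(U_h)}\le Ch^\tau\|p\|_{H^\tau},\qquad 0\le\tau<\tfrac12 .
\end{equation}
The class $\mathcal A(r_0)$ consists of the interfaces that satisfy a two-sided ball condition of radius $r_0$ and have distance at least $r_0$ from $\partial\Omega$. In the proofs we assume $r_0,\delta\ge100$, which is achieved by a dilation.

\section{Interface Identification with Exact Data}\label{sec:id}
Fix a true interface $\Gamma$ and put $u=u(\Gamma)$. The problem is to minimize
\[
J(\Gamma')=\frac12\int_\Omega\big(u(\Gamma')-u\big)^2dx .
\]
The functional in \cite{SS} also contains a multiple of the perimeter. This term is smooth and does not affect the existence of derivatives, so we leave it out.

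\begin{definition}[Shape Derivatives, as in \cite{SS}]
For $\Vb,\Wb\in C_c^\infty(\Omega,\R^d)$ let $\Gamma_t^{\Vb}=(\mathrm{id}+t\Vb)(\Gamma)$. Whenever the limits exist, we set
\[
DJ(\Gamma)[\Vb]=\lim_{t\searrow0}\frac{J(\Gamma^{\Vb}_t)-J(\Gamma)}t,\qquad
D^2J(\Gamma)[\Vb,\Wb]=\lim_{t\searrow0}\frac{DJ(\Gamma_t^{\Wb})[\Vb]-DJ(\Gamma)[\Vb]}t .
\]
The first definition applies to every interface.
\end{definition}

For a kernel $k$ we put $k^{\Vb}=\di_x(k\Vb(x))+\di_y(k\Vb(y))$, and for a function $w$ we put $\Vb w=\Vb\cdot\nabla w$. The next lemma is the usual pull-back argument, with the truncation taken into account.

\begin{lemma}\label{lem:mat}
Let $\Fb_t$ be $\mathrm{id}+t\Vb$ or the flow of $\Vb$, and let $u^t=u(\Fb_t(\Gamma))\circ\Fb_t$. Then $(u^t-u)/t$ converges weakly in $\Hc$ and strongly in $L^2$ to the solution $\dot u[\Vb]\in\Hc$ of
\begin{equation}\label{eq:mat}
A_\Gamma(\dot u[\Vb],p)=\ell_{\Vb}(p):=\sum_{i=1,2}\int_{\Omega_i}p\di(f_i\Vb)-E[K_1^{\Vb}+K_2^{\Vb}](u,p),\qquad p\in\Hc .
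\end{equation}
The last form is bounded on $\Hc\times\Hc$ by $C\|\Vb\|_{C^1}$. If $\Xb$ is tangent to $\Gamma$, then $\Xb u=\dot u[\Xb]\in\Hc$.
\end{lemma}
\begin{proof}
The pulled-back form $A^t$ has the kernel $K^\delta(\Fb_tx-\Fb_ty)\det D\Fb_t(x)\det D\Fb_t(y)$. The difference quotient of its $K_1$ part is bounded by $CK$ and tends to $K_1^{\Vb}$. That of the $K_2$ part is bounded by $C/t$ on the shell $||x-y|-\delta|\le Ct$ and by $C$ elsewhere. By Schur's test it is uniformly bounded on $L^2\times L^2$.

To find the limit of the $K_2$ part we may therefore take bounded arguments. It is then a sum of terms $\iint a(\Fb_t^{-1}x)b(\Fb_t^{-1}y)K_2(x-y)$ with $a,b\in L^2$. Such a term has derivative $\langle K_2^{\Vb},a\otimes b\rangle$ for smooth $a,b$, and hence for all $a,b$. Now subtract the equations for $u^t$ and $u$ and use coercivity and Rellich's theorem. The flow of a tangent field preserves $\Gamma$, so $u^t=u\circ\Fb_t$ in that case.
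\end{proof}

By symmetry in $x$ and $y$,
\begin{equation}\label{eq:ell}
\ell_{\Vb}(p)=-E[K_1^{\Vb}](u,p)+\int_\Omega(q\di\Vb+\mathbf r\cdot\Vb)\,dx,
\end{equation}
where on $\Omega_i$
\[
q=f_ip-\int\sigma_\Gamma u^\sharp p^\sharp K_2\,dy,\qquad \mathbf r=p\nabla f_i-\int\sigma_\Gamma u^\sharp p^\sharp\,\nabla K_2\,dy .
\]
After expanding $u^\sharp p^\sharp$, these integrals are convolutions. Hence $p\mapsto(q,\mathbf r)$ is bounded on $L^1$ and on $L^2$.

\section{Regularity of the State at the Interface}\label{sec:reg}
With Euler's function $\Gamma_{\!E}$, define the entire functions
\[
S(\beta)=\frac{\sin\pi(s-\beta)}{\sin\pi s},\qquad G(\beta)=\frac{\Gamma_{\!E}(2s)}{\Gamma_{\!E}(1+\beta)\Gamma_{\!E}(2s-\beta)},\qquad Y_i=G+\frac{\sigma_{ii}}{\sigma_{12}}(S-G),\quad i=1,2 .
\]
\begin{definition}[Interface Exponent]
A root is a solution of
\[
Y_1(\beta)Y_2(\beta)=1,\qquad\re\beta\ge s-\tfrac12 .
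\]
The root $\beta_0=\max\{0,2s-1\}$ is called trivial. The exponent $\alpha$ is the minimum of $1$ and the real parts of all nontrivial roots.
\end{definition}
Two assumptions on the coefficients will occur.
\begin{itemize}
\item[\bf(A1)] $Y_1(1/2)<0$ and $Y_1(1/2)Y_2(1/2)\ge1$.
\item[\bf(A2)] $\sigma_{12}^2<\sigma_{11}\sigma_{22}$ and $\alpha<1$.
\end{itemize}

\begin{lemma}\label{lem:roots}
\begin{enumerate}[(i)]
\item Every vertical strip contains finitely many roots, and $\alpha>\beta_0$. The trivial root is simple for $s\ne1/2$ and double for $s=1/2$.
\item We have $\alpha\le1/2$ if and only if (A1) holds. In this case $\alpha$ is a simple root and the only nontrivial root with real part at most $1/2$.
\item Let $\sigma_{12}^2<\sigma_{11}\sigma_{22}$. Then exactly one nontrivial root has real part less than $2s$, and it is real and simple. Moreover, (A2) holds if $s\le1/2$, or if $\sigma_{12}$ is at most the harmonic mean of $\sigma_{11}$ and $\sigma_{22}$.
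\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:roots}.
\end{proof}

\begin{example}\label{ex}
For $s\ge3/4$, (A1) never holds, because $\alpha>2s-1$. For $s=1/4$ it reads $\sigma_{11}\sigma_{22}\ge\sigma_{12}^2$. For $s=1/2$ we have $S=\cos\pi\beta$ and $G=\sin(\pi\beta)/(\pi\beta)$, and (A1) is the condition displayed in the introduction. Given $\beta\in(0,1)$, choose $\sigma_{11}=\sigma_{22}=a\sigma_{12}$ with $a=(1+G(\beta))/(G(\beta)-S(\beta))>1$. Then $Y_i(\beta)=-1$, so $\alpha=\beta$ by Lemma \ref{lem:roots}(iii). Thus every $\alpha\in(0,1)$ occurs under (A2) for $s=1/2$.
\end{example}

If (A1) or (A2) holds, we define the profile
\[
\phi(\tau)=\tau^\alpha\quad(\tau\ge0),\qquad \phi(\tau)=Y_2(\alpha)|\tau|^\alpha\quad(\tau<0),
\]
and fix $\mu_*$ with $\alpha<\mu_*<\min\{1,\alpha+s,2s+\frac12\}$ such that no root has real part in $(\alpha,\mu_*]$. The \emph{admissible} exponents $\mu$ and their spaces $\Pc_\mu$ are
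\[
\Pc_\mu=\{0\}\ \ (\mu<0),\qquad \Pc_\mu=\R\ \ (0<\mu<\alpha),\qquad \Pc_\mu=\operatorname{span}\{1,\phi(x_d)\}\ \ (\alpha<\mu\le\mu_*).
\]
The third range is used only under (A1) or (A2).

For $z\in\Gamma$, choose coordinates with $z=0$ and $n(z)=e_d$. Write $\Gamma$ locally as $\{x_d=\varphi(x')\}$ and put $\Phi_z(x)=(x',x_d+\varphi(x'))$. This chart preserves volume. We use the scaled norms
\[
\|w\|_{[r]}=\|w(r\cdot)\|_{H^s(B_1)},\qquad |w|_{[r]}=\|w(r\cdot)\|_{L^2(B_1)} .
\]
A function is \emph{balanced} if its integral over each of the two phases is zero. Let $\Tc_r(z)$ be the set of balanced $\eta\in H^s(\R^d)$ that vanish outside $B_r(z)$ and satisfy $[\eta]\le r^{s-d/2}$. Such functions obey $\|\eta\|_2\le Cr^{2s-d/2}$ and $\|\eta\|_1\le Cr^{2s}$. For $\ell\in\Hc^*$ we put
\[
\Theta_\mu(\ell)=\|\ell\|_{\Hc^*}+\sup\{r^{-\mu}|\ell(\eta)|:z\in\Gamma,\ 0<r\le1,\ \eta\in\Tc_r(z)\}.
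\]

\begin{lemma}\label{lem:decay}
Let $\mu$ be admissible, $w\in\Hc$ and $\ell=A_\Gamma(w,\cdot)$. Let $\|w\|_*$ be $\|w\|_2$ if $\mu\le2s+\frac12$, and $\|w\|_\infty$ otherwise. Suppose that $\Theta_\mu(\ell)$ and $\|w\|_*$ are finite. Then for every $z\in\Gamma$ there is a unique $P_z\in\Pc_\mu$ with
\[
\|P_z\|_{[1]}+\sup_{0<r\le1}r^{-\mu}\|w\circ\Phi_z-P_z\|_{[r]}\le C\big(\Theta_\mu(\ell)+\|w\|_*\big).
\]
The constant is uniform for $\Gamma\in\mathcal A(r_0)$.
\end{lemma}
\begin{proof}
The argument is long and occupies Appendix \ref{app:decay}.
\end{proof}

\begin{theorem}[Regularity]\label{thm:reg}
Let $D\subset\Omega$ be compact.
\begin{enumerate}[(i)]
\item For $0<\mu<\alpha$ we have, uniformly for $\Gamma\in\mathcal A(r_0)$,
\begin{equation}\label{eq:holder}
\|u\|_{C^\mu(D)}+\sup_{D\setminus\Gamma}|\rho|^{1-\mu}|\nabla u|\le C\|f\|_{\mathcal F}.
\end{equation}
\item Under (A1) or (A2), this also holds for $\mu=\alpha$. Moreover, there are $\eps>0$ and $\kappa\in C(\Gamma)$ such that $u|_\Gamma\in C^{\alpha+\eps}(\Gamma)$ and, uniformly in $z\in\Gamma$ as $\tau\to0$,
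\begin{equation}\label{eq:exp}
\begin{split}
u(z+\tau n)&=u(z)+\kappa(z)\phi(\tau)+O(|\tau|^{\alpha+\eps}),\\
\nabla u(z+\tau n)&=\kappa(z)\phi'(\tau)n+O(|\tau|^{\alpha+\eps-1}).
\end{split}
\end{equation}
\item Under (A1) or (A2), the map $f\mapsto\kappa$ is a bounded linear map from $\mathcal F$ to $C(\Gamma)$ with dense range. Hence $\kappa\not\equiv0$ for an open dense set of sources, and $\kappa$ has no zero for a nonempty open set of sources.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:reg}.
\end{proof}
We call $\kappa$ the \emph{singular coefficient}. If $\kappa\not\equiv0$, the H\"older exponent $\alpha$ cannot be improved, and the exact data do not belong to $H^2(\Omega)$.

\section{Existence of the Second Shape Derivative}\label{sec:exist}
Below we write $v=\Vb\cdot n$ on $\Gamma$.

\begin{theorem}\label{thm:exist}
\begin{enumerate}[(i)]
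\item Suppose that (A1) fails, that is, $\alpha>1/2$. Then for every source the second shape derivative exists, and
\[
D^2J(\Gamma)[\Vb,\Wb]=\int_\Omega u'[\Vb]\,u'[\Wb]\,dx,\qquad u'[\Vb]:=\dot u[\Vb]-\Vb u\in L^2(\Omega).
\]
\item Suppose that (A1) holds, that is, $\alpha\le1/2$. Then
\begin{align*}
\lim_{t\searrow0}\frac{J(\Gamma_t^{\Vb})}{t^{1+2\alpha}}&=\frac12\int_\R|\phi(\tau+1)-\phi(\tau)|^2d\tau\int_\Gamma\kappa^2|v|^{1+2\alpha}dS&&\text{if }\alpha<\tfrac12,\\
\lim_{t\searrow0}\frac{J(\Gamma_t^{\Vb})}{t^2\log(1/t)}&=\frac{1+Y_2(1/2)^2}{8}\int_\Gamma\kappa^2v^2\,dS&&\text{if }\alpha=\tfrac12 .
\end{align*}
For the open dense set of sources with $\kappa\not\equiv0$, the second shape derivative at $\Gamma$ does not exist.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Fb_t=\mathrm{id}+t\Vb$ and $u_t=u(\Gamma_t^{\Vb})$.

(i) By \eqref{eq:holder} with $\mu>1/2$, the states are bounded in $H^1_{\rm loc}(\Omega)$, uniformly on $\mathcal A(r_0)$. Lemma \ref{lem:mat} and the identity $u_t-u=(u^t-u)\circ\Fb_t^{-1}+(u\circ\Fb_t^{-1}-u)$ give $(u_t-u)/t\to u'[\Vb]$ in $L^2$. The same holds at every interface $\Gamma'$, so
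\[
DJ(\Gamma')[\Vb]=\big(u(\Gamma')-u,\ u'_{\Gamma'}[\Vb]\big)_{L^2}.
\]
Take $\Gamma'=\Gamma_t^{\Wb}$. The first factor, divided by $t$, converges strongly to $u'[\Wb]$. It remains to show that the second converges weakly to $u'[\Vb]$.

The $H^1_{\rm loc}$ bound gives $\Vb u(\Gamma')\rightharpoonup\Vb u$. The material derivatives are bounded in $\Hc$. The indicator functions of the phases converge almost everywhere, and $u(\Gamma')\to u$ weakly in $\Hc$ and strongly in $L^2$. So we can pass to the limit in \eqref{eq:mat} for bounded $p\in\Hc$, and every weak limit of $\dot u_{\Gamma'}[\Vb]$ equals $\dot u[\Vb]$.

(ii) We have $2J(\Gamma_t^{\Vb})=\int|u^t-u\circ\Fb_t|^2\det D\Fb_t$ and $\|u^t-u\|_2=O(t)$. It therefore suffices to study $\|u\circ\Fb_t-u\|_2^2$. The complement of $U_1$ contributes $O(t^2)$.

Let $\alpha<1/2$ and substitute $x=z+t\tau n(z)$. By \eqref{eq:exp} and $u|_\Gamma\in C^{\alpha+\eps}$,
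\[
t^{-\alpha}\big(u(\Fb_tx)-u(x)\big)\to\kappa(z)\big(\phi(\tau+v(z))-\phi(\tau)\big).
\]
By \eqref{eq:holder}, the left side is bounded by $C\min\{1,|\tau|^{\alpha-1}\}\in L^2(\R)$. Dominated convergence and the homogeneity of $\phi$ give the first limit.

Let $\alpha=1/2$. The layer $U_{Ct}$ contributes $O(t^2)$. For $Ct\le|\rho|\le1$, integration of \eqref{eq:exp} from $x$ to $\Fb_tx$ gives
\[
u(\Fb_tx)-u(x)=t\,\kappa(\bar x)v(\bar x)\phi'(\rho)+t|\rho|^{-1/2}o(1).
\]
Here $o(1)$ is bounded and tends to zero uniformly as $|\rho|+t/|\rho|\to0$. Squaring and integrating gives the second limit.

Finally, choose $\Vb=n$ near $\Gamma$. Then the $\Gamma_t^{\Vb}$ are parallel surfaces, and $DJ(\Gamma_t^{\Vb})[\Vb]$ is the right derivative of the continuous function $j(t)=J(\Gamma^{\Vb}_t)$. It vanishes at $t=0$. If $D^2J(\Gamma)[\Vb,\Vb]$ existed, this derivative would be $O(t)$, and so $j(t)=O(t^2)$. This is impossible if $\kappa\not\equiv0$.
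\end{proof}

\begin{remark}
The integrable kernel $\sigma_\Gamma\chi_{B_\delta}$ behaves like the case $\alpha=0$. Solving the state equation for $u(x)$ shows that $u$ is Lipschitz on each phase, and $\|u^t-u\|_2=O(t)$ as before. Hence $J(\Gamma_t^{\Vb})=\frac t2\int_\Gamma(u|_{\Omega_1}-u|_{\Omega_2})^2|v|\,dS+o(t)$. If the state jumps, even the first derivative is not linear in $\Vb$.
\end{remark}

The singularity also makes the interface stably identifiable, without any closeness assumption on the competitor.

\begin{corollary}\label{cor:stab}
Assume (A1) or (A2), and that $\kappa$ has no zero. For every $r_0>0$ there is $C$ such that all $\Gamma'\in\mathcal A(r_0)$ satisfy
\[
\int_\Gamma\dist(z,\Gamma')^{1+2\alpha}dS\le CJ(\Gamma'),\qquad \max_{z\in\Gamma}\dist(z,\Gamma')\le C\|u(\Gamma')-u\|_\infty^{1/\alpha}.
\]
In particular, a connected interface with the same state as $\Gamma$ equals $\Gamma$.
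\end{corollary}
\begin{proof}
Let $h=\dist(z,\Gamma')>0$, and let $\theta$ be small, independently of $z$ and $\Gamma'$. For $0<\tau<\theta h$, Theorem \ref{thm:reg} gives $|\nabla u(\Gamma')|\le Ch^{\alpha-1}$ and $|\partial_nu|\ge c(\theta h)^{\alpha-1}$ at $z+\tau n$. For small $\theta$, the difference of the states is therefore monotone on this segment, with slope at least $ch^{\alpha-1}$ in modulus. On the segment, its supremum norm is at least $ch^\alpha$ and its squared $L^2$ norm is at least $ch^{1+2\alpha}$. Integrate over $z$.
\end{proof}
For $\alpha\le1/2$, Theorem \ref{thm:exist} shows that the exponent $1+2\alpha$ cannot be lowered.

\section{Order of the Second Shape Derivative}\label{sec:order}
Throughout this section we assume (A2) and $\alpha>1/2$. Then $\alpha<\min\{1,2s\}$, and hence $\alpha<s+\frac12$. By Lemma \ref{lem:mat}, $u'[\Vb]$ depends only on $v=\Vb\cdot n$. We write $u'[\Vb]=Tv$, so that $D^2J(\Gamma)[\Vb,\Vb]=\|Tv\|_2^2$.

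Let $\Lambda=(1-\Delta_\Gamma)^{1/2}$. For $w\in C^\infty(\Gamma)$ and $0<h\le1$, put
\[
\|w\|_{\Gamma,h}=\|(1+h\Lambda)^{d+2}w\|_2,\qquad w^*(z)=\sup_{|z'-z|\le20h}\ \sum_{k\le2}h^k|\nabla_\Gamma^kw(z')| .
\]
The Sobolev inequality at scale $h$ gives $\|w^*\|_2\le C\|w\|_{\Gamma,h}$. Fix $\xi\in C_c^\infty(-1,1)$ with $\xi=1$ near zero, and extend $w$ to the vector field $\Wb_{w,h}(x)=w(\bar x)\xi(\rho/h)n$.

\begin{lemma}\label{lem:layer}
Let $\Wb=\Wb_{w,h}$ with $\|w\|_{\Gamma,h}\le1$. Then
\begin{equation}\label{eq:layer1}
|\ell_{\Wb}(p)|\le Ch^{\alpha-s-1/2}\|p\|_{H^s},\qquad p\in\Hc .
\end{equation}
Let $\Xb$ be a fixed smooth field tangent to $\Gamma$, let $0<\mu<\min\{\alpha,s\}$, and let $p$ be the state of $\Gamma$ for any source. Then
\begin{equation}\label{eq:layer2}
|\ell_{[\Xb,\Wb]}(p)|\le Ch^{\alpha-s-1/2}\|\Xb p\|_{H^s}+Ch^{\mu-s-1/2}\|p\|_{H^s}.
\end{equation}
\end{lemma}
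\begin{proof}
\textbf{Preparations.} The function $b(x)=\sup_{B_h(x)}(|\Wb|+h|D\Wb|)$ vanishes outside $U_{2h}$. Cover $U_{2h}$ by balls $B_j=B_{3h}(z_j)$, where $\{z_j\}$ is a maximal $h$-separated subset of $\Gamma$. Then
\begin{equation}\label{eq:b}
\sum_jh^{d-1}\sup_{B_j}b^2\le C,\qquad \|b\|_2\le Ch^{1/2}.
\end{equation}
Let $k$ be $K_1$ or $K_1^{\Xb}$. Then $|k|+|x-y||\nabla_xk|+|(\nabla_x+\nabla_y)k|\le CK$. Since $|\Wb^\sharp|\le h^{-1}(b(x)+b(y))|x-y|$, we get
\begin{equation}\label{eq:kW}
|k^{\Wb}|\le Ch^{-1}(b(x)+b(y))K^\delta .
\end{equation}
Lemma \ref{lem:decay} with exponent $\mu_*$ applies to $u$ and gives $\|u\circ\Phi_z-u(z)\|_{[r]}\le Cr^\alpha$. Summation over dyadic annuli, which converges because $\mu<s$, yields
\begin{equation}\label{eq:morrey}
\int_{B_r(z)}|D^su|^2\le Cr^{d+2\mu-2s},\qquad z\in\Gamma .
\end{equation}
By \eqref{eq:ell} it follows that $|\ell_{\Xb}(\eta)|\le Cr^\mu+C\|\eta\|_1\le Cr^\mu$ on $\Tc_r(z)$. So Lemma \ref{lem:decay} with exponent $\mu$ applies to $\Xb u$. Hence $\Xb u$ satisfies \eqref{eq:morrey} as well, and $\int_{B_r(z)}|\Xb u|^2\le Cr^d$.

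\textbf{First estimate.} By \eqref{eq:kW}, $|E[K_1^{\Wb}](u,p)|\le Ch^{-1}\iint b(x)|u^\sharp||p^\sharp|K^\delta$. The energy of $u$ on $B_{4h}(z_j)^2$ is at most $Ch^{d+2\alpha-2s}$. By Cauchy--Schwarz and \eqref{eq:b}, the region $|x-y|<h$ contributes at most $Ch^{\alpha-s-1/2}[p]$.

For $r\ge h$, let $o_r(x)$ be the mean oscillation of $p$ on $B_r(x)$. We have $o_r(x)^2\le Cr^{2s-d}\int_{B_r(x)}|D^sp|^2$ and $|U_{2h}\cap B_r(y)|\le Chr^{d-1}$. Thus $\|o_r\|_{L^2(U_{2h})}\le Ch^{1/2}r^{s-1/2}[p]$. Telescoping over dyadic multiples $r$ of $h$ gives
\[
\Big\|\fint_{B_R(x)}|p^\sharp|\,dy\Big\|_{L^2(U_{2h})}\le Ch^{1/2}\sum_{h\le r\le R}r^{s-1/2}[p].
\]
For $x\in U_{2h}$ and $|x-y|\le R$ we have $|u^\sharp|\le CR^\alpha$. So the regions $R/2\le|x-y|<R$ together contribute at most
\[
C\sum_{h\le r\le R}R^{\alpha-2s}r^{s-1/2}[p]\le Ch^{\alpha-s-1/2}[p],
\]
where we used $\alpha<2s$ and $\alpha<s+\frac12$.

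Since $|q|\le C(|p|+\|p\|_2)$, the remaining terms of \eqref{eq:ell} are at most $Ch^{-1/2}\|p\|_{L^2(U_{2h})}+C\|p\|_2$. Inequality \eqref{eq:hardy} with $\tau=(\alpha-s)_+<\min\{s,\frac12\}$ completes the proof of \eqref{eq:layer1}.

\textbf{Second estimate.} The operation $k\mapsto k^{\Vb}$ is the Lie derivative of a density. Therefore $K_1^{[\Xb,\Wb]}=(K_1^{\Wb})^{\Xb}-(K_1^{\Xb})^{\Wb}$. The flow of $\Xb$ preserves $\sigma_\Gamma$. Change variables by this flow in $E[K_1^{\Wb}](u,p)$ and differentiate, using Lemma \ref{lem:mat}. This gives
\[
E[K_1^{[\Xb,\Wb]}](u,p)=-E[K_1^{\Wb}](u,\Xb p)-E[K_1^{\Wb}](\Xb u,p)-E[(K_1^{\Xb})^{\Wb}](u,p).
\]
The first term was bounded above. The other two are at most $Ch^{\mu-s-1/2}[p]$ by \eqref{eq:b}--\eqref{eq:morrey} and Cauchy--Schwarz.

For the other terms of \eqref{eq:ell}, use $\di[\Xb,\Wb]=\di(\Xb\di\Wb)-\di(\Wb\di\Xb)$ and integrate the first summand by parts in each phase. There is no boundary term, because $\Xb$ is tangent. We obtain the bound $Ch^{-1}\int b\,(|\Xb q|+|q|+|\mathbf r|)$. The product rule gives
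\[
|\Xb q|\le C|\Xb p|+C(1+|\Xb u|)\tilde p,\qquad \tilde p=|p|+(|K_2|+|\nabla K_2|)*|p| .
\]
Moreover $\|(1+|\Xb u|)b\|_2\le Ch^{1/2}$ by \eqref{eq:b}. So these terms are at most $Ch^{-1/2}(\|\Xb p\|_{L^2(U_{2h})}+\|p\|_2)$, and \eqref{eq:hardy} applies again.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $v\in C^\infty(\Gamma)$ we have $\|Tv\|_2\le C\|v\|_{H^{1/2-\alpha}(\Gamma)}$.
\end{lemma}
\begin{proof}
For $\lambda=1,2,4,\dots$ let $v_\lambda$ be the spectral part of $v$ with $\lambda\le\Lambda<2\lambda$. Put $a_\lambda=\lambda^{1/2-\alpha}\|v_\lambda\|_2$ and $\Vb_\lambda=\Wb_{v_\lambda,1/\lambda}$. Since $T$ is continuous in the $C^1$ norm, we may assume that only finitely many $v_\lambda$ are nonzero. Then $Tv=\sum\dot u[\Vb_\lambda]-\sum\Vb_\lambda u$. By \eqref{eq:holder} and orthogonality,
\[
\Big\|\sum_\lambda\Vb_\lambda u\Big\|_2^2\le C\int_0^1\tau^{2\alpha-2}\sum_{\lambda\le1/\tau}\|v_\lambda\|_2^2\,d\tau\le C\sum_\lambda a_\lambda^2 .
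\]
Estimate \eqref{eq:layer1} gives $\|\dot u[\Vb_\lambda]\|_{H^s}\le C\lambda^sa_\lambda$. We also need a bound for the low frequencies of $\dot u[\Vb_\lambda]$.

Let $\Xb_1,\dots,\Xb_d$ be the tangential projections of the coordinate fields, so that $\Delta_\Gamma=\sum\Xb_j^2$. Extend them to $U_2$ independently of $\rho$ in the coordinates $(\bar x,\rho)$, and cut them off outside $U_2$. For $\lambda\ge2$ put $w_j=\Xb_j\Delta_\Gamma^{-1}v_\lambda$. Then
\[
\Vb_\lambda=\sum_j[\Xb_j,\Wb_{w_j,1/\lambda}],\qquad\|w_j\|_{\Gamma,1/\lambda}\le C\lambda^{-1}\|v_\lambda\|_2 .
\]
Let $g\in H^\infty(\R^d)$ and let $p$ be the state for the source $(g,g)$. Then $\|p\|_{H^s}\le C\|g\|_{H^{-s}}$, and \eqref{eq:mat} gives $\|\Xb_jp\|_{H^s}\le C\|g\|_{H^{1-s}}$. Choose $\mu$ with $(\alpha+s-1)_+<\mu<\min\{\alpha,s\}$ and put $\theta=\mu+1-\alpha-s>0$. By \eqref{eq:layer2},
\[
|(\dot u[\Vb_\lambda],g)_{L^2}|=|\ell_{\Vb_\lambda}(p)|\le Ca_\lambda\big(\lambda^{s-1}\|g\|_{H^{1-s}}+\lambda^{-\theta}\|g\|_{H^{-s}}\big).
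\]
Let $Q_\nu$, $\nu=1,2,4,\dots$, be the orthogonal dyadic Fourier projections on $\R^d$. The two bounds give, for all $\lambda$ and $\nu$,
\[
\|Q_\nu\dot u[\Vb_\lambda]\|_2\le Ca_\lambda\Big(\min\{(\lambda/\nu)^s,(\nu/\lambda)^{1-s}\}+\lambda^{-\theta}\nu^{-s}\Big).
\]
Schur's test yields $\|\sum\dot u[\Vb_\lambda]\|_2^2\le C\sum a_\lambda^2$.
\end{proof}

The lower bound uses a purely nonlocal effect. Moving the interface changes the equation inside the phases, and this bulk term determines $v$.

\begin{lemma}\label{lem:lower}
If $\kappa$ has no zero, then $\|v\|_{H^{1/2-\alpha}(\Gamma)}\le C\|Tv\|_2$ for all $v\in C^\infty(\Gamma)$.
\end{lemma}
\begin{proof}
\textbf{An equation for $Tv$.} By (A2), $\sigma_{i1}\ne\sigma_{i2}$ for some $i\in\{1,2\}$. Let $\eta\in C_c^\infty(\Omega_i)$, and let $u_t$ and $\Omega_1^t$ belong to $\Gamma_t^{\Vb}$. For small $t$, the difference of the state equations reads
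\[
\int(u_t-u)L\eta=(\sigma_{i2}-\sigma_{i1})\iint(\chi_{\Omega_1^t}-\chi_{\Omega_1})(y)\,\eta(x)\,u_t^\sharp K^\delta\,dx\,dy .
\]
By \eqref{eq:holder}, $u_t\to u$ locally uniformly. Dividing by $t$ and passing to the limit gives
\begin{equation}\label{eq:bulk}
(Tv,L\eta)_{L^2}=(\sigma_{i2}-\sigma_{i1})\int_\Gamma v\,R\eta\,dS,\qquad R\eta(z)=\int\eta(x)(u(x)-u(z))K^\delta(x-z)\,dx .
\end{equation}

\textbf{Test functions.} Choose a smooth $\omega$ supported in the component of $\{1<|\tau|<2\}$ that corresponds to $\Omega_i$, such that $\int_{\R^d}\omega(x_d)\phi(x_d)K(x)\,dx=1$. Let $M\ge2$, and choose a smooth $\tilde\kappa$ with $|\kappa/\tilde\kappa-1|\le1/M$. Let $\Pi_t$ be the spectral projection onto $\Lambda\le1/(Mt)$. For $g=\Pi_tg$ with $\|g\|_2\le1$, put
\[
\eta_t(z+\tau n)=t^{2s-\alpha}\omega(\tau/t)\,g(z)/\tilde\kappa(z).
\]
We claim that there is $t_0=t_0(M)$ such that for $t\le t_0$, with $C$ independent of $M$,
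\begin{equation}\label{eq:approx}
\|(1+t\Lambda)^{\alpha/2}(R\eta_t-g)\|_2\le CM^{-1/2}.
\end{equation}

Split $R=R_1+R_2$ according to $K^\delta=K_1+K_2$. Then $R_2\eta_t=K_2*(u\eta_t)-u\,K_2*\eta_t$. Both convolutions have $H^1(\R^d)$ norm at most $C\|\eta_t\|_2\le Ct^{1/2}$. Multiplication by $u\in C^\alpha$ is bounded on $H^{\alpha/2}(\Gamma)$. So $R_2\eta_t\to0$ in $H^{\alpha/2}(\Gamma)$ by the trace theorem.

In $R_1\eta_t(z)$, write $x=z'+\tau n(z')$, with Jacobian $\mathcal J$. On the support of $\eta_t$, Theorem \ref{thm:reg} gives $u(x)-u(z)=\kappa(z')\phi(\tau)+O((t+|z-z'|)^{\alpha+\eps})$, where we take $\alpha+\eps<1$. By Schur's test, the remainder contributes $O(t^\eps)$ in $L^2(\Gamma)$. The main term is $\int_\Gamma k_t(z,z')(\kappa g/\tilde\kappa)(z')\,dS(z')$, where
\[
k_t(z,z')=t^{2s-\alpha}\int\omega(\tau/t)\phi(\tau)K_1(z'+\tau n-z)\mathcal J\,d\tau,\qquad |k_t|\le \frac{Ct^{1+2s}}{(t+|z-z'|)^{d+2s}} .
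\]
Rescaling by $t$ shows that $\int_\Gamma k_t(z,z')\,dS(z')\to1$ uniformly in $z$. Define the modulus
\[
m(g,r)^2=r^{1-d}\iint_{|z-z'|<r}|g(z)-g(z')|^2dS\,dS .
\]
Then $m(g,r)\le Cr\|g\|_{H^1}\le Cr/(Mt)$. A dyadic decomposition in $r=|z-z'|$ gives
\[
\Big\|\int_\Gamma k_t(z,z')(g(z')-g(z))\,dS(z')\Big\|_2\le C\sum_{r\ge t}(t/r)^{1+2s}m(g,r)\le C/M .
\]
Altogether, $\|R_1\eta_t-g\|_2\le C/M$ for small $t$.

For $|z_1-z_2|\le r\le t$, the bound $u\in C^\alpha$ gives
\[
|R_1\eta_t(z_1)-R_1\eta_t(z_2)|\le C\Big(\frac rt\Big)^\alpha\int_\Gamma\frac{t^{1+2s-\alpha}|g(z')|}{(t+|z_1-z'|)^{d+2s-\alpha}}\,dS(z').
\]
The last integral is bounded in $L^2(\Gamma)$. Hence $m(R_1\eta_t-g,r)\le C\min\{M^{-1},(r/t)^\alpha\}$ for all $r>0$. Integrating the square against $r^{-1-\alpha}dr$ bounds the squared $H^{\alpha/2}$ seminorm by $CM^{-1}t^{-\alpha}$. This proves \eqref{eq:approx}.

\textbf{Almost orthogonality.} Let $\rho(x)=\tau$ with $|\tau|\le1$, and split the integral $L\eta_t(x)$ at $|x-y|=t/2$. The inner part vanishes unless $x\in\Omega_i$ and $t/2<|\tau|<3t$. In that case the coefficient is constant, and second differences bound it by $Ct^{-\alpha}(g/\tilde\kappa)^*(\bar x)$, taken at scale $t$. The outer part is at most
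\[
Ct^{-2s}|\eta_t(x)|+Ct^{1+2s-\alpha}\int_\Gamma(t+|\tau|+|\bar x-z|)^{-d-2s}|g(z)|\,dS .
\]
So $e_t=t^{\alpha-1/2}L\eta_t$ satisfies
\[
\|e_t\|_{L^2(\{\rho=\tau\})}\le Ct^{-1/2}(1+|\tau|/t)^{-1-2s},\qquad\|e_t\|_{L^2(\Omega\setminus U_1)}\le Ct^{1/2}.
\]
Thus $|(e_t,e_{t'})_{L^2(\Omega)}|\le C(t/t')^{1/2}$ for $t\le t'$. By Schur's test, $\sum_t|(Tv,e_t)|^2\le C\|Tv\|_2^2$, where $t$ runs through $2^{-k}t_0$, $k\ge0$, and $g$ may depend on $t$.

\textbf{Summation.} Take $g=\Pi_tv/\|\Pi_tv\|_2$, or $g=0$ if $\Pi_tv=0$. Then \eqref{eq:bulk} and \eqref{eq:approx} give
\[
\sum_tt^{2\alpha-1}\|\Pi_tv\|_2^2\le C\|Tv\|_2^2+\frac CM\sum_tt^{2\alpha-1}\|(1+t\Lambda)^{-\alpha/2}v\|_2^2 .
\]
Put $Z=\|\min\{t_0,\Lambda^{-1}\}^{\alpha-1/2}v\|_2^2$. The left side is at least $cM^{1-2\alpha}Z$. Since $0<2\alpha-1<\alpha$, the last sum is at most $CZ$. These constants depend neither on $M$ nor on $t_0$. Because $\alpha<1$, we can fix $M$ so large that the last term is absorbed. Finally, $Z\ge t_0^{2\alpha-1}\|v\|^2_{H^{1/2-\alpha}}$.
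\end{proof}

\begin{theorem}\label{thm:order}
Let $\sigma_{12}^2<\sigma_{11}\sigma_{22}$ and $1/2<\alpha<1$, and suppose that $\kappa$ has no zero. Then there are $c,C>0$ such that for all $\Vb\in C_c^\infty(\Omega,\R^d)$
\[
c\,\|\Vb\cdot n\|^2_{H^{1/2-\alpha}(\Gamma)}\le D^2J(\Gamma)[\Vb,\Vb]\le C\,\|\Vb\cdot n\|^2_{H^{1/2-\alpha}(\Gamma)} .
\]
On $L^2(\Gamma)$ the Hessian is compact and injective, and its $k$-th largest eigenvalue is comparable to $k^{-(2\alpha-1)/(d-1)}$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:exist}(i) with Lemmas \ref{lem:upper} and \ref{lem:lower}. The last claim follows from the min-max principle and Weyl's law for $\Lambda$.
\end{proof}

\section{Conclusion}
For fractional kernels with piecewise constant coefficients, condition (A1) separates the parameters for which the tracking functional always has a second shape derivative at a smooth true interface from those for which it generically has none. In the latter case no quadratic model describes the minimum, although the interface remains stably identifiable when $\kappa$ has no zero. Under the assumptions of Theorem \ref{thm:order}, the $H^{1/2-\alpha}(\Gamma)$ inner product is spectrally equivalent to the Hessian of $J$, uniformly on all subspaces of normal velocities. We have not determined the order of the Hessian when $\sigma_{12}^2\ge\sigma_{11}\sigma_{22}$ or $\alpha=1$, and we have not proved convergence of a Newton iteration.

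\appendix
\section{Proofs}
The flat model has the phases $H_1=\{x_d<0\}$ and $H_2=\{x_d>0\}$, the coefficient $\sigma^0=\sigma_{ij}$ on $H_i\times H_j$, and the untruncated kernel $K$. Let $L_0$ be its operator for $d=1$. For $-1<\re\beta<2s$, the operator $L_0$ maps $c_1x_-^\beta+c_2x_+^\beta$ to the function that equals $(\mathsf M(\beta)c)_i|x|^{\beta-2s}$ on $H_i$. Here $\mathsf M_{ii}=\sigma_{ii}\mathsf R+\sigma_{12}/(2s)$ and $\mathsf M_{12}=\mathsf M_{21}=-\sigma_{12}\mathsf B$. After the substitution $t\mapsto1/t$ on $(1,\infty)$, the entries are given by
\begin{equation}\label{eq:RB}
\mathsf R=\int_0^1\frac{(1-t^\beta)(1-t^{2s-1-\beta})}{(1-t)^{1+2s}}dt,\qquad
\mathsf B=\int_0^1\frac{t^\beta+t^{2s-1-\beta}}{(1+t)^{1+2s}}dt=\frac1{2sG}.
\end{equation}
The classical formula for $(-\Delta)^sx_+^\beta$ (see \cite[Example 2.8]{DRVW}) is equivalent to $\mathsf R+1/(2s)=\mathsf BS$. Hence
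\[
\mathsf M=\sigma_{12}\mathsf B\mathsf N,\qquad \mathsf N=\begin{pmatrix}Y_1&-1\\-1&Y_2\end{pmatrix},
\]
and the roots are zeros of $\det\mathsf N$.

\subsection{Proof of Lemma \ref{lem:roots}}\label{app:roots}
\begin{proof}
We use the variable $\zeta=\beta-s+\frac12=x+iy$ and put $c=2\cos(\theta/2)$. Cauchy's beta integral \cite[(5.12.5)]{DLMF} gives
\[
S=\frac{\cos\pi\zeta}{\sin\pi s},\qquad G=\frac1\pi\int_0^\pi c^{2s-1}\cos(\zeta\theta)\,d\theta .
\]
So $|S|\to\infty$ and $G/S\to0$ as $|y|\to\infty$, and each vertical strip contains finitely many roots.

Let $x_*=\max\{1-s,\frac12\}$. We claim that
\begin{equation}\label{eq:I}
0<I(x):=\frac1\pi\int_0^\pi c^{2s-1}\theta\sin(x\theta)\,d\theta<\frac{\pi\sin\pi x}{\sin\pi s}\qquad\text{for }0<x\le x_* .
\end{equation}
Since $\sin(x\theta)/\sin(\pi x)$ is nondecreasing in $x\in(0,1)$, it suffices to show $I(x_*)<\pi$. For $s\ge\frac12$ this follows from $c^{2s-1}\le2$. For $s<\frac12$, use $\sin((1-s)\theta)\le\sin\theta-s\theta\cos\theta$ and $\theta^2\le\pi^2\sin(\theta/2)$. Then
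\[
I(1-s)\le\frac1\pi\int_0^\pi c^{2s}\theta\sin\frac\theta2\,d\theta+s\pi\int_0^{\sqrt2}c^{2s-1}\Big(1-\frac{c^2}2\Big)dc .
\]
The first term is convex in $s$, with values $4/\pi$ at $s=0$ and $1$ at $s=\frac12$. The second equals $\frac\pi2\,2^s/(1+s)\le\frac\pi2$. As $4/\pi+\pi/2<\pi$, \eqref{eq:I} follows.

Let $0<x\le x_*$ and $y>0$. From $\sinh(y\theta)\le\frac\theta\pi\sinh(\pi y)$ and \eqref{eq:I} we get $\im S<\im G<0$. So both $Y_i$ have negative imaginary part, and $Y_1Y_2\ne1$. The case $y<0$ follows by conjugation.

For real $\zeta\in(0,x_*]$, \eqref{eq:I} says that $G'<0$ and $(S-G)'<0$. Hence $Y_i'<0$. At the trivial root $\zeta=|s-\frac12|<x_*$ we have $S=G=Y_i=1$. This root is simple if $s\ne\frac12$, and double if $s=\frac12$, since then $Y_i''(0)<0$. The interval $[0,x_*]$ contains at most one further root. Both $Y_i$ are negative there, so it is simple.

At $\zeta=0$ we have $S\ge G\ge1$. The integral formula then gives $S\ge G>1$ for $\zeta=iy\ne0$, so there are no roots at these points. Since $\beta=\frac12$ corresponds to $\zeta=1-s\le x_*$, this proves (i) and (ii).

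For (iii), expand $(1\mp t)^{-1-2s}$ in \eqref{eq:RB}. With $m_k=k+s+\frac12$ and $|x|<s+\frac12$, we obtain
\[
\mathsf M=\mathsf M|_{\zeta=0}-\sum_{k\ge0}\binom{2s+k}{k}\frac{2\zeta^2}{m_k(m_k^2-\zeta^2)}\begin{pmatrix}\sigma_{11}&(-1)^k\sigma_{12}\\(-1)^k\sigma_{12}&\sigma_{22}\end{pmatrix}.
\]
The matrices in the sum are positive definite. So $\im\mathsf M$ is definite if $\zeta^2\notin\R$, and all roots with $\re\beta<2s$ are real. On $(0,s+\frac12)$, the two distinct eigenvalues of $\mathsf M$ have negative derivatives. One of them vanishes at the trivial root. Hence there is at most one other root, and it is simple.

We return to the variable $\beta$ and put $a_i=\sigma_{ii}/\sigma_{12}$. Just to the right of $\beta_0$ we have $\det\mathsf N<0$, while $\det\mathsf N(2s)=a_1a_2-1>0$. So the root exists, and $\alpha<1$ if $s\le\frac12$. If $s>\frac12$ and $a_1+a_2\le2a_1a_2$, then $Y_i(1)=2s-1-2sa_i$ gives $\det\mathsf N(1)\ge4s(1-s)(a_1a_2-1)>0$. Again $\alpha<1$.
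\end{proof}

\subsection{Proof of Lemma \ref{lem:decay}}\label{app:decay}
Let $\Ec_R(w,\eta)=\frac12\iint_{B_R^2}\sigma^0w^\sharp\eta^\sharp K$, and let $\Tc_r$ be the test class at the origin of the flat model. Let $\eta\in\Tc_r$ and $2r\le R\le R'$. Since $\eta$ is balanced, we may replace $K(x-y)$ by $K(x-y)-K(y)$ in the term containing $\eta(x)w(y)$. This gives
\begin{equation}\label{eq:tail}
|\Ec_{R'}(w,\eta)-\Ec_R(w,\eta)|\le C\Big(\frac rR\Big)^{2s}|w|_{[r]}+Cr^{1+2s}\int_{B_{R'}\setminus B_R}\frac{|w(y)|}{|y|^{d+1+2s}}\,dy .
\end{equation}
We also have the Caccioppoli inequality
\begin{equation}\label{eq:cacc}
\|w\|_{[r]}\le C|w|_{[4r]}+C\sup_{\eta\in\Tc_{2r}}|\Ec_{4r}(w,\eta)| .
\end{equation}
To prove it, let $r=1$. Take $\psi\in C_c^\infty(B_2)$ with $\psi=1$ on $B_1$, and $b_i\in C_c^\infty(B_2\cap H_i)$ of integral one. Test with $\psi^2w-\sum_ib_i\int_{H_i}\psi^2w$, and use
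\[
\Ec_4(\psi w,\psi w)\le\Ec_4(w,\psi^2w)+C|w|_{[4]}^2,\qquad|\Ec_4(w,b_i)|\le C|w|_{[4]} .
\]

If $w\in H^s_{\rm loc}(\R^d)$ and $|w|_{[R]}=O(R^\mu)$ as $R\to\infty$ for some $\mu<1$, then $\Ec_\infty(w,\eta)=\lim\Ec_R(w,\eta)$ exists for balanced $\eta\in H^s$ of compact support. By the proof of \eqref{eq:tail}, the limit does not depend on the exhaustion. We call $w$ an \emph{entire solution of growth $\mu$} if this limit is always zero.

\begin{lemma}\label{lem:liou}
For admissible $\mu$, the entire solutions of growth $\mu$ are exactly the elements of $\Pc_\mu$.
\end{lemma}
\begin{proof}
It suffices to treat $\mu>\beta_0$, since smaller exponents follow by comparing growth.

\textbf{Dimension one.} For a function $k$ on $\R$, let $\hat k(\beta)\in\mathbb C^2$ have the components $\int_{H_i}|x|^\beta k$. Let $\eta\in C_c^\infty(\R\setminus\{0\})$ be balanced and put $k=L_0\eta$. Then $|k|\le C(1+|x|)^{-2-2s}$ and $\Ec_\infty(w,\eta)=\int wk$. By symmetry of $L_0$ and analytic continuation,
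\begin{equation}\label{eq:symbol}
\hat k(\beta)=\sigma_{12}\mathsf N(\beta)\,\mathsf B(\beta)\hat\eta(\beta-2s)\qquad\text{in }\Sigma=\{-1<\re\beta<1+2s\}.
\end{equation}
The function $\mathsf B$ has no zeros, and its only pole in $\Sigma$ is cancelled by $\hat\eta(0)=0$.

We first show that $\phi$ is an entire solution whenever it is defined. Its coefficient vector $(Y_2(\alpha),1)$ spans $\ker\mathsf N(\alpha)$, so $\int\phi k=0$. For $s\le\frac12$ the claim follows by density. For $s>\frac12$, density gives $\Ec_\infty(\phi,\eta)=c\,\eta(0)$ for all balanced $\eta$. Dilating $\eta$ shows $c=0$, because $\alpha\ne2s-1$.

Now let $w$ be an entire solution. If $s>\frac12$, subtract $w(0)$. By Sobolev embedding and the growth bound, the vectors with components
\[
F_{0,i}(\beta)=\int_{H_i\cap\{|x|<1\}}w|x|^{-\beta-1}dx,\qquad F_{\infty,i}(\beta)=-\int_{H_i\cap\{|x|>1\}}w|x|^{-\beta-1}dx
\]
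are holomorphic for $\re\beta<s-\frac12$ and $\re\beta>\mu$, respectively. They are bounded on smaller half-planes. Since the dilates of $w$ are solutions,
\[
Z(\tau):=\int_{|\tau x|<1}w(\tau x)k(x)\,dx=-\int_{|\tau x|>1}w(\tau x)k(x)\,dx .
\]
Thus $|Z|\le C\min\{\tau^{-1},\tau^{1+2s}\}$, and $\tilde Z(\beta)=\int_0^\infty Z\tau^{-\beta-1}d\tau$ is holomorphic in $\Sigma$. By Fubini's theorem, $\tilde Z$ equals $\hat k\cdot F_0$ in the left part of $\Sigma$ and $\hat k\cdot F_\infty$ in the right part.

Fix $\psi\in C_c^\infty(1,2)$ with $\int\psi(x)\,dx/x=1$. Given $\beta'\in\Sigma$, use $\eta=(\psi x^{2s-\beta'})'$ and its reflection. For these two functions, $\hat\eta(\beta'-2s)$ is $2s-\beta'$ times a coordinate vector. By \eqref{eq:symbol}, $F_0$ and $F_\infty$ have a common meromorphic continuation $F$ to $\mathbb C$, and $\mathsf NF$ is holomorphic at each $\beta'\in\Sigma$.

On closed substrips, these test functions give $|\tilde Z(\beta')|\le C(1+|\beta'|)^3$. Moreover, $\mathsf M^{-1}$ is bounded for large $|\im\beta|$, because $\mathsf BS=S/(2sG)\to\infty$. So $F$ has finitely many poles and polynomial growth. It is therefore rational, and it tends to zero as $\beta\to+\infty$. Partial fractions and uniqueness of the Mellin transform show that on each $H_i$, $w$ is a finite sum of terms $c_i|x|^\beta\log^l|x|$. Here $\beta$ is a root with $\re\beta\le\mu$, $l$ is less than its multiplicity, and the coefficient vector of the highest $l$ lies in $\ker\mathsf N(\beta)$.

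After subtracting a multiple of $\phi$ if $\mu>\alpha$, only the trivial root remains. Its kernel is spanned by $(1,1)$. For $s<\frac12$ this leaves a constant. For $s=\frac12$ it leaves $c\log|x|+c_i$, which belongs to $H^{1/2}_{\rm loc}$ only if it is constant. For $s>\frac12$ it leaves a multiple of $w_0=|x|^{2s-1}$. Put $\eta_0=(1-w_0)_+$. By scaling, the balanced function $\eta=\eta_0-\frac12\eta_0(\cdot/2)$ satisfies $\Ec_\infty(w_0,\eta)=\frac12\Ec_\infty(w_0,\eta_0)<0$. So this multiple is zero.

\textbf{Higher dimensions.} If $w$ depends only on $x_d$, integration in $x'$ and $y'$ shows that $\Ec_\infty(w,\eta)$ is a fixed positive multiple of the one-dimensional form, tested with $\int\eta\,dx'$. This is Fubini's theorem when $w$ has compact support in $x_d$, and it extends by \eqref{eq:tail}. So it remains to show that an entire solution $w$ is independent of $x'$.

By \eqref{eq:tail} and \eqref{eq:cacc}, $\|w\|_{[R]}=O(R^\mu)$. For tangential $h$, the difference $w(\cdot+h)-w$ is therefore an entire solution of growth $\mu-s$. After a fixed number of differences the growth is below $-d/2$, and the function vanishes. Hence $w$ is a polynomial in $x'$, with coefficients depending on $x_d$.

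Suppose its degree is $l\ge1$. The tangential derivatives of order $l$ are iterated differences, so they are entire solutions, and they depend only on $x_d$. By scaling and the equivalence of norms on polynomials, they have growth $\mu-l<0$. They vanish by the one-dimensional case, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\mu$ be admissible. Suppose $\|w\|_{[1]}\le1$ and $|\Ec_1(w,\eta)|\le r^\mu$ for all $r\le\frac12$ and $\eta\in\Tc_r$. Then there is $P\in\Pc_\mu$ with $\|w-P\|_{[r]}\le Cr^\mu$ for $r\le1$.
\end{lemma}
\begin{proof}
There is $\mu'<\mu$ such that $|P|_{[R]}\le C(R/r)^{\mu'}|P|_{[r]}$ for $P\in\Pc_\mu$ and $R\ge r$. Constants do not contribute to $\Ec_1$. So Lemma \ref{lem:liou}, estimate \eqref{eq:tail} for $\phi$, and $\mu_*<\alpha+s$ give
\begin{equation}\label{eq:P}
|\Ec_1(P,\eta)|\le C|P|_{[1]}r^{\mu+s},\qquad\eta\in\Tc_r,\ r\le\tfrac12 .
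\end{equation}
Let $P_r$ be the $L^2(B_r)$ projection of $w$ onto $\Pc_\mu$. Let $\theta(r)$ be the supremum of $t^{-\mu}|w-P_t|_{[t]}$ over $r\le t\le1$ and over all $w$ satisfying the hypotheses. Summing the differences $P_{2t}-P_t$ gives
\begin{equation}\label{eq:growth}
|w-P_r|_{[R]}\le C\theta(r)R^\mu,\qquad r\le R\le1 .
\end{equation}

Suppose that $\theta$ is unbounded. Then there are $w_k$ and $r_k\to0$ with $\theta_k:=r_k^{-\mu}|w_k-P_{r_k}|_{[r_k]}\ge\theta(r_k)/2\to\infty$. The functions $W_k=(w_k-P_{r_k})(r_k\cdot)/(\theta_kr_k^\mu)$ satisfy
\[
|W_k|_{[1]}=1,\qquad W_k\perp\Pc_\mu\text{ in }L^2(B_1),\qquad|W_k|_{[R]}\le CR^\mu\quad(1\le R\le1/r_k).
\]
By \eqref{eq:P} and \eqref{eq:growth}, $|\Ec_{1/r_k}(W_k,\eta)|\le C_R(\theta_k^{-1}+r_k^s)$ on $\Tc_R$. By \eqref{eq:tail} and \eqref{eq:cacc}, a subsequence converges weakly in $H^s_{\rm loc}$ and strongly in $L^2_{\rm loc}$. The tails \eqref{eq:tail} are small uniformly in $k$, so the limit is an entire solution of growth $\mu$. It is nonzero and orthogonal to $\Pc_\mu$, which contradicts Lemma \ref{lem:liou}.

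So $\theta$ is bounded. Then $|P_{2t}-P_t|_{[1]}\le Ct^{\mu-\mu'}$, and $P_{2^{-k}}$ converges to some $P$. Estimate \eqref{eq:growth} gives $|w-P|_{[r]}\le Cr^\mu$. The bound for $\|w-P\|_{[r]}$ follows from \eqref{eq:tail}, \eqref{eq:cacc} and \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Put $\tilde w=w\circ\Phi_z$. Suppose that, for some constant $c$ and some $\nu\ge\mu-s$,
\[
\|w\|_*+|c|+\sup_{r\le1}r^{-\nu}\|\tilde w-c\|_{[r]}\le1 .
\]
We claim that
\begin{equation}\label{eq:pert}
|A_\Gamma(w,\eta\circ\Phi_z^{-1})-\Ec_1(\tilde w,\eta)|\le Cr^\mu,\qquad\eta\in\Tc_r,\ r\le\tfrac12 .
\end{equation}
Let $O=\Phi_z(B_1)$. The interactions with $O^c$ contribute $\int(\eta\circ\Phi_z^{-1})(mw-g)$, where $m=\int_{O^c}\gamma_\Gamma\,dy$ and $g=\int_{O^c}\gamma_\Gamma w(y)\,dy$. On each phase in $\Phi_z(B_{1/2})$, these are convolutions with a kernel of the type $K_2$. So $m$ is Lipschitz, and $g$ is $C^{1/2}$ or Lipschitz, according to the norm $\|w\|_*$. The term with $m(w-c)$ is $O(r^{\nu+2s})$. Since $\eta$ is balanced, the term with $mc-g$ is $O(r^{2s+1/2})$ or $O(r^{2s+1})$, respectively.

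On $O\times O$ the truncation is inactive, and the pulled-back kernel is $\sigma^0K(1+e)$. Here $|e|\le C(|x|+|y|)$, and $|\nabla_xe|\le C$ for $|y|\ge2|x|$. The error from $B_{2r}^2$ is $O(r^{1+\nu})$. Arguing as for \eqref{eq:tail}, the rest is at most
\[
Cr^{\nu+2s}\int_r^1t^{-2s}dt+Cr^{1+2s}\int_r^1t^{\nu-2s-1}dt\le Cr^{\nu+s}+Cr^\mu .
\]
This proves \eqref{eq:pert}.

The hypothesis holds, up to a constant factor, with $\nu=-d/2$ and $c=0$. By \eqref{eq:pert} and Lemma \ref{lem:flat}, we can pass from $\nu$ to any admissible exponent not exceeding $\min\{\nu+s,\mu\}$. Finitely many steps reach $\mu$. Since $\mu_*<\alpha+s$, only the last step needs to cross $\alpha$. Uniqueness holds because no nonzero $P\in\Pc_\mu$ satisfies $|P|_{[r]}=O(r^\mu)$ as $r\to0$. Only a $C^2$ bound for the chart was used.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}\label{app:reg}
\begin{proof}
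Let $\|f\|_{\mathcal F}\le1$. On $\Tc_r(z)$ the right side of the state equation is $O(r^{1+2s})$. So Lemma \ref{lem:decay} applies to $u$ for every admissible exponent. Let $c_z$ be the constant term of $P_z$ and put $w=u-c_z$. Then $\fint_{B_t(z)}w^2\le Ct^{2\mu}$ for all $t>0$. This holds for $0<\mu<\alpha$, and under (A1) or (A2) also for $\mu=\alpha$.

(i) Let $x_0=z+\tau n\in\Omega_i$ with $r=|\tau|\le1$, and let $B=B_r(x_0)$. In $B_{r/2}(x_0)$ we have $c_{d,s}\sigma_{ii}(-\Delta)^s(w\chi_B)+mw=g$, where $c_{d,s}>0$ and
\[
m=\int_{B^c}(\gamma_\Gamma-\sigma_{ii}K)\,dy,\qquad g=f_i+\int_{B^c}\gamma_\Gamma w(y)\,dy .
\]
These functions satisfy $|m|+r|\nabla m|\le Cr^{-2s}$ and $|\nabla g|\le Cr^{\mu-2s-1}$. Testing the equation with one bump function then gives $|g|\le Cr^{\mu-2s}$.

After rescaling, $m$ and $g$ are Lipschitz with norms $C$ and $Cr^\mu$. The interior $L^p$ and Schauder estimates for $(-\Delta)^s$ gain $2s$ derivatives, so finitely many applications yield
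\begin{equation}\label{eq:interior}
\|w(x_0+r\cdot)\|_{C^{1,s}(B_{1/4})}\le Cr^\mu .
\end{equation}
The same argument bounds $\nabla u$ on $D\setminus U_1$. The gradient bound makes $u$ H\"older continuous up to $\Gamma$ from both sides, and both limits at $z$ equal $c_z$. This proves \eqref{eq:holder}, including the case $\mu=\alpha$ in (ii).

(ii) For the exponent $\mu_*$, write $P_z=u(z)+\kappa(z)\phi(x_d)$. Consider $u\circ\Phi_z-P_z$ on $B_{r/8}(\tau e_d)$, rescaled to the unit ball. Its $L^2$ norm is $O(r^{\mu_*})$, and its $C^{1,s}$ norm is $O(r^\alpha)$ by \eqref{eq:interior}. By interpolation its $C^1$ norm is $O(r^{\alpha+\eps})$ for some $\eps\in(0,1-\alpha)$. This is \eqref{eq:exp}. The function $\kappa$ is the uniform limit of $\partial_nu(z+\tau n)/\phi'(\tau)$ and is thus continuous.

By \eqref{eq:exp}, the function
\[
z\mapsto\frac{2^\alpha u(z+\tau n)-u(z+2\tau n)}{2^\alpha-1}
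\]
differs from $u|_\Gamma$ by $O(\tau^{\alpha+\eps})$ and has tangential gradient $O(\tau^{\alpha+\eps-1})$. Taking $\tau=|z-z'|$ shows $u|_\Gamma\in C^{\alpha+\eps}$.

(iii) Linearity and boundedness follow from Lemma \ref{lem:decay}. Let $\psi\in C^\infty(\Gamma)$, and put $w=\psi(\bar x)\phi(\rho)\xi(\rho)\in\Hc$ with the cutoff $\xi$ of Section \ref{sec:order}. Let $\ell=A_\Gamma(w,\cdot)$. We have $w\circ\Phi_z=a(x)\phi(x_d)$, where $a$ is smooth and $a(0)=\psi(z)$. So $\|w\circ\Phi_z-\psi(z)\phi\|_{[r]}\le Cr^{1+\alpha}$. Estimates \eqref{eq:tail}, \eqref{eq:P} and \eqref{eq:pert} give $\Theta_{\mu_*}(\ell)<\infty$, and the coefficient of $\phi$ for $w$ is $\psi$.

Fix $\mu\in(\alpha,\mu_*)$. By Lemma \ref{lem:decay} and $\mu<2s+\frac12$, it suffices to find functionals $\ell_h$ given by sources such that $\Theta_\mu(\ell-\ell_h)\to0$.

For small $h$, choose $z_j\in\Gamma$ such that the balls $B_{2h}(z_j)$ have bounded overlap, and $\theta_j\in C_c^\infty(B_h(z_j))$ with $|\nabla\theta_j|\le C/h$ and $\sum\theta_j=1$ on $U_{h/4}$. Choose $b_{ij}\in C_c^\infty(B_h(z_j)\cap\Omega_i)$ of integral one with $[b_{ij}]\le Ch^{-d/2-s}$. For $\eta\in\Hc$ put
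\[
\eta_j=\theta_j\eta-\sum_{i=1,2}b_{ij}\int_{\Omega_i}\theta_j\eta,\qquad\ell_h(\eta)=\ell\Big(\eta-\sum_j\eta_j\Big).
\]
Then $\ell_h$ is given on $\Omega_i$ by $f_i^h=(1-\sum\theta_j)Lw+\sum_j\ell(b_{ij})\theta_j$. This function is Lipschitz, because $w$ is bounded, is smooth away from $\Gamma$, and has compact support in $\Omega$. We extend it to a Lipschitz function on $\R^d$.

Let $\eta\in\Tc_r(z)$ with $r\ge h/8$. Each $\eta_j$ is balanced, and at most $C(r/h)^{d-1}$ of them are nonzero. For $0\le\tau<\min\{s,\frac12\}$ we have $\|\eta\|_{H^\tau}\le Cr^{s-\tau}[\eta]$. With \eqref{eq:hardy} we get
\[
|(\ell-\ell_h)(\eta)|\le Ch^{\mu_*+d/2-s}\Big(\frac rh\Big)^{\frac{d-1}2}\big([\eta]+h^{-s}\|\eta\|_{L^2(U_{2h})}\big)\le Cr^{\mu_*}\Big(\frac hr\Big)^{\vartheta},
\]
where $\vartheta=\mu_*+\frac12-2s+\tau$. Since $\mu_*>\beta_0$, we can choose $\tau$ with $\vartheta>0$. The same computation for general $\eta\in\Hc$ gives $\|\ell-\ell_h\|_{\Hc^*}\le Ch^\vartheta$.

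Let $r<h/8$. For neighbouring indices $j,k$, the function $b_{ij}-b_{ik}$ is balanced, so $|\ell(b_{ij}-b_{ik})|\le Ch^{\mu_*-2s}$. Thus $|\nabla f_i^h|\le Ch^{\mu_*-2s-1}$ on $U_{h/4}\cap\Omega_i$, and $|\ell_h(\eta)|\le Cr^{1+2s}h^{\mu_*-2s-1}\le Cr^{\mu_*}$. Altogether,
\[
\Theta_\mu(\ell-\ell_h)\le C\sup_{0<r\le1}r^{\mu_*-\mu}\min\{1,(h/r)^\vartheta\}\to0\qquad\text{as }h\to0 .
\]
The two consequences stated in (iii) follow, since a proper closed subspace of $\mathcal F$ is nowhere dense and the functions without zeros form a nonempty open subset of $C(\Gamma)$.
\end{proof}
\end{document}
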